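# On the Exponential Price of Adversarial Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with adversarial transitions requires about $A^H$ episodes, where $A$ is the number of actions and $H$ is the horizon. Foster, Rakhlin, Sekhari and Sridharan (2022) traced this cost to the Decision-Estimation Coefficient (DEC) of the convex hull of the model class. We ask what replaces the base $A$ when control over the next state is noisy or weak, and answer this for every constraint on the influence of an action that is closed under post-processing. The convexified DEC and the minimax regret both have a sharp threshold at $e^{\mathsf CH}$. The exponent $\mathsf C$ is a one-step quantity, obtained by complex interpolation between a bias norm and a variance norm. When the learner observes the noise in its actions, $\mathsf C$ is the Shannon capacity of that noise. When the noise is hidden, $\mathsf C$ can exceed the Shannon capacity by an unbounded factor. It can also be far below $\log A$, and the estimator that attains it uses negative importance weights.

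## 1 Introduction

A learner facing a different Markov decision process (MDP) in every episode cannot assemble a model from pieces of different trajectories. Foster et al. (2022) made this precise: the difficulty of adversarial decision making over a class $\mathcal M$ is governed by the DEC of its convex hull $\mathrm{co}(\mathcal M)$. For tabular MDPs with more than $H$ states, they showed that convexification costs a factor of roughly $A^H$.

Their framework also accommodates *semi-stochastic* adversaries, who must leave some randomness in place. This is the usual situation in control. Motors slip, instructions are ignored, and a single intervention often changes transition probabilities only slightly. The instances behind the $A^H$ bound have deterministic transitions and are ruled out by such noise. Does noise that neither player controls lower the price of convexification, and by how much?

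**Contributions.** We study MDP classes defined by a limit on how an action may influence the next state.

1. We define the *interpolation capacity* $\mathsf C$ of such a constraint, and show that $e^{(\mathsf C+o(1))H}$ episodes suffice against adaptive adversaries.
2. We show that at any smaller exponential rate, an oblivious adversary forces regret $(1/2-o(1))T$.
3. We evaluate $\mathsf C$, exactly or asymptotically, for several natural constraints.

### 1.1 Problem Setting

We use the protocol of Foster et al. (2022). In episode $t=1,\dots,T$, the adversary picks $M^t\in\mathcal M$ based on earlier episodes. The learner draws a policy $\pi^t\sim p^t$ from a set $\Pi$, and observes a trajectory and a total reward in $[0,1]$. Let $f^M(\pi)$ be the mean reward and $\pi_M$ its maximizer. The regret is
$$\mathbf{Reg}=\max_{\pi^\star\in\Pi}\sum_{t=1}^T\mathbb E_{\pi\sim p^t}\big[f^{M^t}(\pi^\star)-f^{M^t}(\pi)\big],$$
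and $\mathfrak M(\mathcal M,T)$ is its minimax expected value. Writing $M(\pi)$ for the law of the feedback and $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the DEC (Foster et al., 2021) is
$$\mathsf{dec}_\gamma(\mathcal M)=\sup_{\bar M\in\mathcal M}\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p}\big[f^M(\pi_M)-f^M(\pi)-\gamma D^2_{\mathsf H}(M(\pi),\bar M(\pi))\big].$$

Let $\mathcal A$ be a set of $A$ *intended* actions and $\mathcal B$ a finite set of *executed* actions.

**Definition 1.1.** An *actuator* is a known pair $(U,\mathcal W)$.

- $U$ is a channel from $\mathcal A$ to $\mathcal B$ under which every $b\in\mathcal B$ can occur.
- $\mathcal W$ is a nonempty family of channels from $\mathcal B$ to finite sets that is closed under post-processing: if $W\in\mathcal W$ and $G$ is a channel from the outputs of $W$ to a finite set, then $WG\in\mathcal W$.

An actuator defines a class $\mathcal M$ of MDPs with $S$ states per layer and a fixed initial state $s_1$. At step $h\le H$ the learner selects $a_h$, and
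$$b_h\sim U(\cdot\mid a_h),\qquad s_{h+1}\sim P_h(\cdot\mid s_h,b_h).$$
The only restriction on the transitions is that **each channel $b\mapsto P_h(\cdot\mid s,b)$ belongs to $\mathcal W$**. Reward distributions are attached to states and are otherwise arbitrary, with total reward $r\in[0,1]$. The learner sees the states, the executed actions and the rewards.

Thus $U$ describes observed noise, while $\mathcal W$ describes hidden noise or weak control. Closure under post-processing says that $\mathcal W$ limits the influence of an action without reference to the names of the states.

The set $\Pi$ may be any set of deterministic policies $a_h=\pi(s_1,\dots,s_h)$ that contains the open-loop sequences $\mathcal A^H$. For Markov policies, $\log|\Pi|\le SH\log A$.

### 1.2 Overview of Results

**Theorem (informal).** *For every actuator, $\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))$ drops from at least $1/2-o(1)$ to $o(1)$ as $H^{-1}\log\gamma$ crosses $\mathsf C$. The average minimax regret does the same as $H^{-1}\log T$ crosses $\mathsf C$.*

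| Constraint on the effect of an action | $\mathsf C$ |
|---|---|
| None | $\log A$ |
| Transitions linear in $d$ action features | $\log d$ |
| Observed noise $U$ | Shannon capacity of $U$ |
| Two actions, likelihood ratios at most $\frac{1+\rho}{1-\rho}$ | $\rho^2\log\frac1\rho+O(\rho^2)$ as $\rho\to0$ |
| Two actions, total variation at most $\rho$ | $\Theta(\rho\log\frac1\rho)$ as $\rho\to0$; $\log2$ for $\rho\ge\frac12$ |

To our knowledge, only the first row was known. For the last two rows, the best earlier guarantee we know is the unconstrained $2^H$.

**Our techniques.** The best bias–variance trade-off over $H$ steps is not a product of one-step trade-offs, because the truncation of an importance weight depends on the whole trajectory. We encode the one-step trade-off as an analytic function on a strip, and multiply these functions across steps. Integrating the product over the boundary gives an estimator. The dual analytic function, multiplied in the same way, gives a mixture of MDPs that no learner can handle. Duality for complex interpolation makes the two exponents equal.

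### 1.3 Organization

Section 2 defines the capacity and states the bounds. Section 3 compares it with other complexity measures, and Section 4 gives examples. Sections 5 and 6 discuss related work and open questions. All proofs are in the appendix.

**Additional notation.** Logarithms are natural. We write $pU$ for the output law of $U$ under input law $p$, and $\mathrm{Cap}$ for Shannon capacity. Bold letters denote sequences over an episode. The actuator is fixed in all limits as $H\to\infty$, unless stated otherwise.

## 2 Main Results

Consider matrices $K\in\mathbb C^{\mathcal A\times\mathcal B}$. Row $K_x$ is a combination of executed actions that stands in for the intended action $x$. The channel $U$ is one such matrix. Define
$$|v|_{\mathcal W}=\sup_{W\in\mathcal W}\sum_y\Big|\sum_b v(b)W(y\mid b)\Big|,\qquad \|K\|_0=\max_x|K_x|_{\mathcal W}.$$
Write $K'\equiv K$ if $\|K'-K\|_0=0$, meaning that no permitted transition distinguishes the two. Define
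$$\|K\|_1^2=\inf_{K'\equiv K}\ \inf_p\ \max_x\sum_b\frac{|K'_x(b)|^2}{(pU)(b)},$$
where $p\in\Delta(\mathcal A)$ has full support. The first seminorm will control bias, and the second will control variance under exploration with $p$.

Call a function on the strip $\{0\le\operatorname{Re}z\le1\}$ *admissible* if it is bounded, continuous, and holomorphic in the interior.

**Definition 2.1 (Interpolation capacity).** For $\theta\in(0,1)$, let $\mathsf C_\theta$ be the infimum of all $c$ for which some admissible matrix function $K$ satisfies
$$K(\theta)=U,\qquad\|K(iu)\|_0\le1,\qquad\|K(1+iu)\|_1^2\le e^c\qquad\text{for all }u\in\mathbb R.$$
Set $\mathsf C=\inf_\theta\mathsf C_\theta$.

The definition involves neither $S$ nor $H$. By Lemma B.2, $\mathsf C_\theta$ lies in $[0,\log A]$ and is nondecreasing in $\theta$, so $\mathsf C=\lim_{\theta\downarrow0}\mathsf C_\theta$.

### 2.1 Upper Bound

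**Theorem 2.1 (Main upper bound).** *For every actuator, all $S,H$, all $\theta\in(0,1)$ and all $\gamma>0$,*
$$\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))\le9\Big(\frac{e^{\mathsf C_\theta H}}{\gamma}\Big)^{\theta/2}.$$
*Consequently, for every $\delta\in(0,1)$, the suitably tuned $\mathsf{ExO}^+$ algorithm of Foster et al. (2022) ensures, against any adaptive adversary and with probability at least $1-\delta$,*
$$\mathbf{Reg}\le25\,T\Big(\frac{e^{\mathsf C_\theta H}\log(|\Pi|/\delta)}{T}\Big)^{\theta/(2+\theta)}.$$

The proof constructs one exploration distribution under which every policy can be evaluated. It draws a random point $z$ on the line $\operatorname{Re}z=1$, and then draws all $H$ actions independently from a distribution $p_z$ that nearly attains $\|K(z)\|_1$. The importance weight averages products of entries of $K(z)$ along this line. The contribution of the line $\operatorname{Re}z=0$ is discarded and becomes the bias.

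### 2.2 Lower Bound

**Theorem 2.2 (Main lower bound).** *Fix an actuator, a rate $0\le R<\mathsf C$, and $\varepsilon>0$. For all sufficiently large $H$, all $S\ge H$, and all $\gamma,T\le e^{RH}$,*
$$\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))\ge\tfrac12-\varepsilon,\qquad\mathfrak M(\mathcal M,T)\ge(\tfrac12-\varepsilon)T.$$
*The second bound holds already for oblivious adversaries and open-loop comparators.*

**Why can the adversary use analytic functions?** A state in $\mathbb Z_S$ can store a root of unity. An MDP can therefore multiply, in expectation, $H$ complex numbers that each depend on one action. Convexification contributes two more operations. Mixing over random relabelings makes the states uninformative, and mixing over $z$ performs an integral along $\operatorname{Re}z=0$. Moving that integral to $\operatorname{Re}z=1$ shows that a learner who does not know the best action sequence receives exponentially little information.

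### 2.3 Threshold and Comparison to the Stochastic Setting

**Corollary 2.1.** *Let $\Pi$ be the Markov policies, let $H\le S\le e^{o(H)}$, and let $T=\lfloor e^{RH}\rfloor$ with $R\geq 0$. As $H\to\infty$,*
$$\frac{\mathfrak M(\mathcal M,T)}T\to0\quad\text{if }R>\mathsf C,\qquad\liminf\frac{\mathfrak M(\mathcal M,T)}T\ge\frac12\quad\text{if }R<\mathsf C.$$

For the first claim, apply Theorem 2.1 with $\mathsf C_\theta<R$ and $\delta=1/T$. The second is Theorem 2.2.

If the model is fixed across episodes, the learner can ignore the executed actions and treat it as an ordinary tabular MDP. Then $\mathrm{poly}(S,A,H)$ episodes suffice (Foster et al., 2021). Measured in episodes at any fixed accuracy below $1/2$, the price of adversarial dynamics is therefore $e^{\mathsf CH+o(H)}$.

## 3 Connections Between Complexity Measures

The interpolation capacity lies between two Shannon capacities.

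**Proposition 3.1.** *For every actuator,*
$$\sup_{W\in\mathcal W}\mathrm{Cap}(UW)\le\mathsf C\le\mathrm{Cap}(U).$$
*Moreover, $\mathsf C=0$ if and only if the left-hand side is zero.*

The left-hand side is the most information that an intended action can send to the next state. So no fixed amount of noise removes the exponential dependence on $H$ unless it removes control altogether. One might guess that the left-hand side always equals $\mathsf C$, but Example 4.3 shows otherwise.

Each $\mathsf C_\theta$ also has an exact meaning. The pure-exploration DEC (Chen et al., 2022; Foster et al., 2023) uses separate distributions for deciding and exploring:
$$\mathsf{pdec}_\gamma(\mathcal M)=\sup_{\bar M\in\mathcal M}\inf_{p,q}\sup_{M\in\mathcal M}\Big\{\mathbb E_{\pi\sim p}\big[f^M(\pi_M)-f^M(\pi)\big]-\gamma\,\mathbb E_{\pi\sim q}D_{\mathsf H}^2(M(\pi),\bar M(\pi))\Big\}.$$

**Theorem 3.1.** *If $\mathsf C_\theta>0$ and $S\ge H$, then*
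$$\lim_{H\to\infty}\frac1H\log\sup_{\gamma>0}\Big\{\gamma\cdot\mathsf{pdec}_\gamma(\mathrm{co}(\mathcal M))^{2/\theta-1}\Big\}=\mathsf C_\theta.$$

Thus $\mathsf C_\theta$ is the best horizon exponent compatible with decay at rate $\gamma^{-\theta/(2-\theta)}$.

## 4 Examples

### 4.1 Exact Values

**Example 4.1 (Observed noise).** Let $\mathcal W$ contain all channels. Proposition 3.1 gives $\mathsf C=\mathrm{Cap}(U)$. For instance, if each of two actions is flipped with probability $(1-\rho)/2$ and the flips are observed, then $\mathsf C=\rho^2/2+O(\rho^4)$. ◁

In the remaining examples, $U$ is the identity.

**Example 4.2 (Linear transitions).** Let $\xi:\mathcal A\to\mathbb R^d$ have rank $d$, with the constant function in the span of its coordinates. Let $\mathcal W$ consist of the channels $W(y\mid a)=\langle\xi(a),\mu_y\rangle$. Then $\mathsf C=\log d$, whatever the geometry of the features. ◁

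### 4.2 Weak Control

Let $\mathcal A=\{\pm1\}$ and $\rho\in(0,1)$.

**Example 4.3 (Bounded likelihood ratios).** Let $\mathcal W$ consist of the channels with $W(y\mid a)\le\frac{1+\rho}{1-\rho}W(y\mid-a)$ for all $y,a$. Equivalently, the action is flipped with probability $(1-\rho)/2$, and the flip is not reported to the learner. Then
$$\rho^2\log\frac1\rho-\rho^2\le\mathsf C\le\frac{\rho^2}{1-\rho^2}\log\frac1\rho+\rho^2.$$
Compared with Example 4.1, hiding the flips multiplies the exponent by about $2\log(1/\rho)$ when $\rho$ is small.

There is also a bound that is uniform in $\rho\le1/e$:
$$\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))\le9\,e^{2\rho^2H}\,\gamma^{-1/(4\log(1/\rho))}.\tag{1}$$
In particular, for $\rho=H^{-1/2}$, any fixed accuracy is reached in $\mathrm{poly}(H)\log|\Pi|$ episodes. ◁

In this example, truncating or smoothing ordinary importance weights does not improve on $2^H$.

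**Proposition 4.1.** *Fix $\rho$ in Example 4.3, let $S>H$, and explore with any distribution over open-loop sequences. Suppose that $w\ge0$ and that $r\cdot w(\mathbf x,\mathbf b)$ estimates $f^M(\mathbf x)$ with bias at most $1/10$, for all $\mathbf x\in\mathcal A^H$ and $M\in\mathcal M$. Then its second moment is at least $2^{(1-o(1))H}$ for some $\mathbf x$ and $M$.*

**Example 4.4 (Bounded total variation).** Let $\mathcal W$ consist of the channels whose two rows are within total variation distance $\rho$. For $\rho\le1/2$,
$$\rho\log\frac1\rho+(1-\rho)\log\frac1{1-\rho}\le\mathsf C\le2\rho\log\frac1\rho+9\rho.$$
For $\rho\ge1/2$ we have $\mathsf C=\log2$. Secretly discarding half of the learner's actions therefore leaves the exponent unchanged. ◁

## 5 Related Work

Our starting point is the tabular example of Foster et al. (2022), together with their observation that the framework covers semi-stochastic adversaries. We use their regret bound as a black box, as well as their idea of drawing models independently from a mixture.

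**Adversarial transitions.** Abbasi-Yadkori et al. (2013) studied the full-information problem. Tian et al. (2021), Kwon et al. (2021) and Liu et al. (2022) proved exponential lower bounds under trajectory feedback. Schlisselberg et al. (2026) give matching bounds, with dependence $\sqrt{A^HT}$, for Markov comparators, and also treat adversaries confined to a few steps. Wang et al. (2026) treat history-dependent comparators. Jin et al. (2023) bound regret by the total corruption of a fixed transition kernel. Our adversary acts at every step, and its corruption can be linear in $T$. Farias et al. (2022) use a total variation constraint like that of Example 4.4 for estimation in a fixed MDP.

**Capacities and importance sampling.** Eldowa et al. (2024) bound regret by a $\chi^2$-capacity when a noisy outcome of each decision is observed. For open-loop policies in the binary case of Example 4.1, their bound has exponent at least $\log(1+\rho^2)$, about twice $\mathsf C$ for small $\rho$. The appearance of Shannon capacity under observed noise is in line with channel resolvability (Han and Verdú, 1993) and the sample size of importance sampling (Chatterjee and Diaconis, 2018). Those arguments concern nonnegative weights.

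**Techniques.** Duality between linear estimators and lower bounds over convex classes goes back to Donoho and Liu (1991). Moitra and Saks (2013) and Polyanskiy et al. (2017) analyze such bias–variance problems with complex analysis in population recovery. Complex interpolation and its duality theorem are due to Calderón (1964). Derivatives of interpolation scales are known to produce entropy-like quantities (Rochberg and Weiss, 1983; Kalton, 1992). Our relabeling of states is the randomization of Kilian (1988), a version of which appears in Tian et al. (2021).

## 6 Discussion

For MDPs with constrained action influence, the exponential cost of convexification is determined by a one-step interpolation problem. Several questions remain. The lower bound uses $S\ge H$, and the exponent may be smaller for a fixed number of states. Above the threshold, Theorem 3.1 is tight for pure exploration, but we do not determine the exact decay of regret. Finally, the algorithm inherits the computational cost of $\mathsf{ExO}^+$.

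## A Technical Tools

Let $\omega_\theta$ be the harmonic measure of the strip at $\theta$. It gives mass $1-\theta$ to the left boundary and $\theta$ to the right boundary, and $F(\theta)=\int F\,d\omega_\theta$ for every admissible $F$. For a strip $\{0\le\operatorname{Re}z\le\theta_1\}$, harmonic measure at $\theta_0$ has density
$$P(u)=\frac{\sin(\pi\theta_0/\theta_1)}{2\theta_1\big(\cosh(\pi u/\theta_1)-\cos(\pi\theta_0/\theta_1)\big)}\tag{2}$$
on the left boundary. We also use Hadamard's three-lines theorem and two cited results.

**Lemma A.1** (Calderón, 1964; Bergh and Löfström, 1976, Corollary 4.5.2 and Lemma 4.3.2). *Let $\|\cdot\|_0,\|\cdot\|_1$ be norms on a finite-dimensional complex space, and define*
$$\|v\|_\theta=\inf\Big\{\max_{j=0,1}\sup_u\|F(j+iu)\|_j:\ F\text{ admissible},\ F(\theta)=v\Big\}.$$

1. *The dual of $\|\cdot\|_\theta$ equals the norm obtained by the same construction from the two dual norms.*
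2. *For admissible $F$, we have $\log\|F(\theta)\|_\theta\le\int\log\|F(z)\|_{\operatorname{Re}z}\,d\omega_\theta(z)$.*

The usual definition also requires $F$ to vanish at infinity. Multiplying by $e^{\epsilon(z^2-\theta^2)}$ and letting $\epsilon\downarrow0$ shows that this makes no difference.

**Lemma A.2** (Foster et al., 2022, Theorem 2.1). *For finite $\Pi$, rewards in $[0,1]$, and $\gamma>0$, $\mathsf{ExO}^+$ with learning rate $1/(8\gamma)$ ensures, with probability at least $1-\delta$,*
$$\mathbf{Reg}\le T\,\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))+16\gamma\log(|\Pi|/\delta).$$

## B Structural Results

Let $X$ be the space of matrices modulo $\equiv$. Both $\|\cdot\|_0$ and $\|\cdot\|_1$ are norms on $X$. For the second, joint convexity of $(v,q)\mapsto|v|^2/q$ shows that minimizing over $p$ defines a norm on matrices, and $\|\cdot\|_1$ is its quotient norm. We have $\|U\|_0=1$, and taking $p$ uniform gives $\|U\|_1^2\le A$.

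Define the set of one-step tests
$$\mathcal F=\Big\{b\mapsto\sum_yW(y\mid b)\psi(y):\ W\in\mathcal W,\ \psi\text{ complex-valued},\ |\psi|\le1\Big\}.$$
Under the pairing $\langle\Phi,K\rangle=\sum_{x,b}\Phi_x(b)K_x(b)$, the dual $X^*$ consists of the matrices whose rows lie in the span of $\mathcal F$. Let $|\cdot|_{\mathcal F}$ be the norm on this span with unit ball $\overline{\mathrm{co}}(\mathcal F)$.

**Lemma B.1.** *The dual norms on $X^*$ are*
$$\|\Phi\|_0^*=\sum_x|\Phi_x|_{\mathcal F},\qquad(\|\Phi\|_1^*)^2=\inf_q\max_a\sum_{x,b}\frac{U(b\mid a)\,|\Phi_x(b)|^2}{q(x)},$$
*where $q\in\Delta(\mathcal A)$ has full support.*

**Proof.** We have $|v|_{\mathcal W}=\sup_{\varphi\in\mathcal F}|\sum_b\varphi(b)v(b)|$, and $\mathcal F$ is balanced. The bipolar theorem gives the first formula.

Put $E(x,a)=\sum_bU(b\mid a)|\Phi_x(b)|^2$. For fixed $p$, maximizing the pairing row by row gives $\sum_x(\sum_ap(a)E(x,a))^{1/2}$. Hence
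$$(\|\Phi\|_1^*)^2=\max_p\Big(\sum_x\Big(\sum_ap(a)E(x,a)\Big)^{1/2}\Big)^2=\max_p\inf_q\sum_{x,a}\frac{p(a)E(x,a)}{q(x)}.$$
The last expression is linear in $p$, which ranges over a compact simplex, and convex in $q$. The minimax theorem finishes the proof. ∎

A *certificate of rate $c$* is an admissible $X^*$-valued function $\Phi$ such that
$$\|\Phi(iu)\|_0^*\le1,\qquad\|\Phi(1+iu)\|_1^*\le e^{-c/2}\qquad\text{for all }u\in\mathbb R.$$
Its *value* is the function $g(z)=\langle\Phi(z),U\rangle$. Note that $|g(iu)|\le1$.

**Lemma B.2.** *For $\theta\in(0,1)$, the following hold.*

1. *$\|U\|_\theta=e^{\theta\mathsf C_\theta/2}$.*
2. *Every certificate of rate $c$ has $|g(\theta+iu)|\le e^{\theta(\mathsf C_\theta-c)/2}$. In particular, $g(\theta)\ge1$ implies $\mathsf C_\theta\ge c$.*
3. *For every $c<\mathsf C_\theta$, some certificate of rate $c$ has $g(\theta)=1$.*
4. *$\mathsf C_\theta$ lies in $[0,\log A]$ and is nondecreasing in $\theta$.*

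**Proof.** (1) An admissible $X$-valued function lifts to a matrix function through a linear section. Adding a constant matrix equivalent to zero makes its value at $\theta$ exactly $U$. Multiplication by $e^{\mp c(z-\theta)/2}$ converts between the boundary bounds $(1,e^{c/2})$ and $(e^{\theta c/2},e^{\theta c/2})$.

(2) Apply the three-lines theorem to $z\mapsto\langle\Phi(z+iu),K(z)\rangle$, where $K$ is feasible in Definition 2.1, and optimize over $K$.

(3) By (1) and Hahn–Banach, some functional of dual $\theta$-norm less than one takes the value $e^{\theta c/2}$ at $U$. By Lemma A.1, it extends to an admissible function with both boundary norms at most one. Multiply this function by $e^{-cz/2}$.

(4) The constant function $K=U$ gives the upper bound. The constant certificate $\Phi_x(b)=1/A$ has rate zero and gives the lower bound. Suppose that $\theta<\theta'$ and $\mathsf C_{\theta'}<c<\mathsf C_\theta$, and take the certificate from (3). By (2), $|g|$ is bounded by a constant less than one on $\operatorname{Re}z=\theta'$. The three-lines theorem then contradicts $g(\theta)=1$. ∎

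## C Proofs for Main Results

### C.1 Proof of Theorem 2.1

**Lemma C.1.** *Let $c>\mathsf C_\theta$ and $\epsilon>0$. There are a distribution $\nu$ over $\mathcal A^H$ and estimators $\hat f(\pi)$, computed from one episode played from $\nu$, such that for all $\pi\in\Pi$ and $M\in\mathrm{co}(\mathcal M)$,*
$$|\mathbb E^M\hat f(\pi)-f^M(\pi)|\le\epsilon,\qquad\mathbb E^M\hat f(\pi)^2\le V:=\epsilon^{2-2/\theta}e^{cH}.$$

**Proof.** Both conclusions are preserved under mixtures, so let $M\in\mathcal M$.

*Construction.* Take $K$ feasible in Definition 2.1 with a rate strictly below $c$. For each $z$ on the right boundary, choose $p_z$ and $K'(z)\equiv K(z)$ such that
$$\sum_b\frac{|K'(z)_x(b)|^2}{(p_zU)(b)}<e^c\quad\text{for all }x.\tag{3}$$
Taking the first successful pair $(p,K'-K)$ from a countable dense set makes this choice measurable.

Let $\mathbb E_z$ denote expectation under $\omega_\theta$ conditioned on the right boundary. To sample from $\nu$, draw $z$ and then draw $a_1,\dots,a_H$ independently from $p_z$. The executed actions have law
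$$Q(\mathbf b)=\mathbb E_zQ_z(\mathbf b),\qquad Q_z(\mathbf b)=\prod_h(p_zU)(b_h).$$
The joint law of $(\mathbf b,\mathbf s)$ is $Q(\mathbf b)\prod_hP_h(s_{h+1}\mid s_h,b_h)$.

Define $\lambda$ by $e^{-\lambda\theta}=\epsilon$, and write $x_h=\pi(s_1,\dots,s_h)$. Set
$$w(\mathbf x,\mathbf b)=\frac{\theta}{Q(\mathbf b)}\,\mathbb E_z\Big[e^{\lambda(z-\theta)}\prod_hK'(z)_{x_h}(b_h)\Big],\qquad\hat f(\pi)=r\cdot\operatorname{Re}w(\mathbf x,\mathbf b).$$

*Bias.* Let $\bar r(\mathbf s)\in[0,1]$ be the mean reward given the states. For a matrix $N$, define
$$\mathrm{Val}(N)=\sum_{\mathbf s}\bar r(\mathbf s)\prod_{h=1}^H\sum_bN_{x_h}(b)P_h(s_{h+1}\mid s_h,b).$$
This is a polynomial in $N$ that depends only on its equivalence class, and $\mathrm{Val}(U)=f^M(\pi)$. Take absolute values and sum over $s_{H+1},s_H,\dots,s_2$ in that order. Since $x_h$ depends only on $s_1,\dots,s_h$, this gives $|\mathrm{Val}(N)|\le\|N\|_0^H$. Now
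$$f^M(\pi)=\int e^{\lambda(z-\theta)}\,\mathrm{Val}(K(z))\,d\omega_\theta(z).$$
The real part of the right-boundary integral is $\mathbb E^M\hat f(\pi)$. The left-boundary integral has modulus at most $e^{-\lambda\theta}=\epsilon$.

*Second moment.* By Cauchy–Schwarz,
$$Q(\mathbf b)\,|w(\mathbf x,\mathbf b)|^2\le e^{2\lambda(1-\theta)}\,\mathbb E_z\prod_h\frac{|K'(z)_{x_h}(b_h)|^2}{(p_zU)(b_h)}.$$
Multiply by the transition probabilities and sum over $s_{H+1},b_H,s_H,\dots,b_1$ in that order. By (3), each step contributes at most $e^c$. Finally, $e^{2\lambda(1-\theta)}=\epsilon^{2-2/\theta}$. ∎

**Proof of Theorem 2.1.** Fix $M,\bar M\in\mathrm{co}(\mathcal M)$ and let $D^2=\mathbb E_{\pi\sim\nu}D_{\mathsf H}^2(M(\pi),\bar M(\pi))$. For two laws $P,P'$, write $dP-dP'=(\sqrt{dP}-\sqrt{dP'})(\sqrt{dP}+\sqrt{dP'})$. Cauchy–Schwarz then gives
$$|\mathbb E^M\hat f(\pi)-\mathbb E^{\bar M}\hat f(\pi)|\le2\sqrt VD.$$
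Thus $|f^M(\pi)-f^{\bar M}(\pi)|\le2\epsilon+2\sqrt VD$ for all $\pi$, and
$$f^M(\pi_M)-f^M(\pi_{\bar M})\le4\epsilon+4\sqrt VD.\tag{4}$$

Take $\epsilon=(e^{cH}/\gamma)^{\theta/2}$. We may assume $\epsilon<1$, since the DEC is at most one. Under $p=(1-\epsilon)\delta_{\pi_{\bar M}}+\epsilon\nu$, the DEC objective is at most
$$5\epsilon+4\sqrt VD-\gamma\epsilon D^2\le5\epsilon+\frac{4V}{\gamma\epsilon}=9\epsilon.$$
Letting $c\downarrow\mathsf C_\theta$ proves the first claim.

For the second, put $\epsilon'=(e^{\mathsf C_\theta H}\log(|\Pi|/\delta)/T)^{\theta/(2+\theta)}$ and apply Lemma A.2 with $\gamma=\epsilon'T/\log(|\Pi|/\delta)$. Its two terms are at most $9\epsilon'T$ and $16\epsilon'T$. ∎

### C.2 Proof of Theorem 2.2

For $f:\mathcal B^H\to[-1,1]$, let $M_f$ be the following model. Each new state is uniform and independent of the past. Actions pass through $U$. The only reward is terminal, with law $\mathrm{Ber}((1+f(\mathbf b))/2)$. The law of $\mathbf b$ under a policy $\pi$ does not depend on $f$, and we denote its expectation by $\mathbb E^\pi$. Define
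$$\mathcal P=\Big\{\mathbf b\mapsto\operatorname{Re}\prod_h\varphi_h(b_h):\ \varphi_1,\dots,\varphi_H\in\mathcal F\Big\}.$$

Throughout this subsection, $\eta\in(0,1)$ and $S\ge H\ge5/\eta$.

**Lemma C.2.** *If $f\in(1-\eta)\,\mathrm{co}(\mathcal P)$, then $M_f\in\mathrm{co}(\mathcal M)$.*

**Proof.** Let $\kappa=\cos(\pi/S)$, so that $\kappa^H\ge1-H\pi^2/(2S^2)\ge1-\eta$. The map $f\mapsto M_f$ is affine and $0\in\mathcal P$. It therefore suffices to treat $f=\kappa^H\operatorname{Re}\prod_h\varphi_h$.

Identify the states with $\mathbb Z_S$, with $s_1=0$, and write $\mathrm e(j)=e^{2\pi ij/S}$. The convex hull of these roots of unity contains the disc of radius $\kappa$. Suppose $\varphi_h$ comes from $(W,\psi)$. We can post-process each output $y$ into a random $J\in\mathbb Z_S$ with $\mathbb E\,\mathrm e(J)=\kappa\psi(y)$. This gives $W_h\in\mathcal W$ with
$$\sum_jW_h(j\mid b)\,\mathrm e(j)=\kappa\varphi_h(b).$$

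For masks $n_1,\dots,n_H\in\mathbb Z_S$, consider the MDP
$$s_{h+1}=s_h+J_h+n_h,\qquad J_h\sim W_h(\cdot\mid b_h),$$
with a terminal Bernoulli reward of mean $\frac12+\frac12\operatorname{Re}\mathrm e(s_{H+1}-\sum_hn_h)$. It belongs to $\mathcal M$.

Average over independent uniform masks. Each $s_{h+1}$ is then uniform given the past and $J_h$. Conditional on the observed states and actions, the $J_h$ are therefore independent with laws $W_h(\cdot\mid b_h)$. Since $s_{H+1}-\sum_hn_h=\sum_hJ_h$, the conditional mean reward is $(1+f(\mathbf b))/2$. ∎

**Lemma C.3.** *Let $\mu\in\Delta(\mathcal A^H)$ and let $f_{\mathbf x}\in(1-\eta)\,\overline{\mathrm{co}}(\mathcal P)$ for each $\mathbf x$. Put*
$$\alpha=\mathbb E_{\mathbf x\sim\mu}\mathbb E^{\mathbf x}[f_{\mathbf x}],\qquad\beta^2=\max_{\pi\in\Pi}\mathbb E_{\mathbf x\sim\mu}\mathbb E^\pi[f_{\mathbf x}^2].$$
*Then*
$$\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M))\ge\mathsf{pdec}_\gamma(\mathrm{co}(\mathcal M))\ge\frac{\alpha-\beta}2-\gamma\beta^2,\qquad\frac{\mathfrak M(\mathcal M,T)}T\ge\frac\alpha2-\sqrt{\frac{T\beta^2}{4\eta}}.$$

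**Proof.** Both $\alpha$ and $\beta$ are continuous in the functions $f_{\mathbf x}$. We may therefore drop the closure and use Lemma C.2.

Take the reference model $M_0$ and average the objective over $\mathbf x\sim\mu$. The comparator $\mathbf x$ earns $(1+\alpha)/2$ on average, while each fixed policy earns at most $(1+\beta)/2$. Bounding squared Hellinger distance by $\chi^2$-divergence gives $D_{\mathsf H}^2(M_f(\pi),M_0(\pi))\le\mathbb E^\pi f^2$. This proves the first claim.

For regret, the adversary draws $\mathbf x\sim\mu$ once and then draws its MDPs independently from the mixture representing $M_{f_{\mathbf x}}$. Let $\mathbb P_{\mathbf x}$ and $\mathbb P_0$ be the laws of the interaction under $M_{f_{\mathbf x}}$ and $M_0$. For $|v|\le1-\eta$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac{1+v}2)\big)=-\tfrac12\log(1-v^2)\le\frac{v^2}{2\eta}.$$
The chain rule gives $\mathbb E_\mu\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathbf x})\le T\beta^2/(2\eta)$. By Pinsker's and Jensen's inequalities, the learner's expected average reward is at most $\frac12+\sqrt{T\beta^2/(4\eta)}$. Comparing with $\mathbf x$ proves the second claim. ∎

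We now turn a certificate into such a family. For $L\ge1$, let
$$k(u)=\frac{1-\cos Lu}{\pi Lu^2}$$
be the Fejér kernel. It is entire, is a probability density on $\mathbb R$, and is $O(|u|^{-2})$ on horizontal strips. It also satisfies
$$\int|k(u-i)|\,du\le\frac{1+\cosh L}L\le e^L.\tag{5}$$

**Lemma C.4.** *For every certificate of rate $c$ with value $g$, there is a family as in Lemma C.3 with*
$$\alpha=(1-\eta)^2\operatorname{Re}\int g(iu)^Hk(u)\,du,\qquad\beta^2\le\eta^{-1}(H+1)^Ae^{2L-cH}.$$

**Proof.** *Construction.* Let $\Psi(z)_{\mathbf x}(\mathbf b)=\prod_h\Phi(z)_{x_h}(b_h)$, and define
$$F=\int\Psi(iu)\,k(u)\,du,\qquad m(\mathbf x)=\int\prod_h|\Phi(iu)_{x_h}|_{\mathcal F}\,k(u)\,du.$$
Lemma B.1 gives $\sum_{\mathbf x}m(\mathbf x)\le1$. By multilinearity, $\operatorname{Re}F_{\mathbf x}\in m(\mathbf x)\,\overline{\mathrm{co}}(\mathcal P)$.

Let $m_0$ be the law obtained by choosing an empirical distribution of $H$ actions uniformly, and then a uniform sequence with that empirical distribution. There are at most $(H+1)^A$ empirical distributions, so
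$$m_0\ge(H+1)^{-A}q^{\otimes H}\quad\text{for all }q\in\Delta(\mathcal A).\tag{6}$$
Choose a probability distribution $\mu\ge(1-\eta)m+\eta m_0$, and set
$$f_{\mathbf x}=(1-\eta)^2\operatorname{Re}F_{\mathbf x}/\mu(\mathbf x).$$
Then $f_{\mathbf x}\in(1-\eta)\,\overline{\mathrm{co}}(\mathcal P)$. The formula for $\alpha$ follows from $\sum_{\mathbf x}\mathbb E^{\mathbf x}\Psi(z)_{\mathbf x}=g(z)^H$.

*Bounding $\beta$.* Fix $\pi$ and consider the seminorm
$$\|N\|_\pi^2=\mathbb E^\pi\sum_{\mathbf x}\frac{|N_{\mathbf x}(\mathbf b)|^2}{m_0(\mathbf x)}.$$
By (6), for every $q$ of full support,
$$\|\Psi(z)\|_\pi^2\le(H+1)^A\,\mathbb E^\pi\prod_h\sum_x\frac{|\Phi(z)_x(b_h)|^2}{q(x)}.$$
Given the past, $b_h$ has law $U(\cdot\mid a_h)$. Condition successively, starting from the last step, and then optimize over $q$ using Lemma B.1. This gives $\|\Psi(1+iu)\|_\pi^2\le(H+1)^Ae^{-cH}$.

By Cauchy's theorem, $F=\int\Psi(1+iu)\,k(u-i)\,du$. The triangle inequality and (5) now give $\|F\|_\pi^2\le(H+1)^Ae^{2L-cH}$. Finally, $\mu\ge\eta m_0$ implies $\mathbb E_\mu\mathbb E^\pi f_{\mathbf x}^2\le\eta^{-1}\|F\|_\pi^2$. ∎

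**Proof of Theorem 2.2.** *Choosing the certificate.* Let $\Delta=(\mathsf C-R)/4$, fix $\eta<1/12$, and choose $\theta_1$ with $\mathsf C_{\theta_1}\le\mathsf C+\eta\Delta$. Put $L=\Delta H$ and $\theta_0=1/L$. For large $H$ we have $\theta_0\le\eta\theta_1/4$.

By Lemma B.2(3), there is a certificate of rate $\mathsf C-\eta\Delta$ with value one at $\theta_0$. Multiply it by $e^{-\eta\Delta z}$. The result has rate $c=\mathsf C+\eta\Delta\ge\mathsf C_{\theta_1}$, and its value satisfies $g(\theta_0)^H=e^{-\eta}$. By Lemma B.2(2) and the three-lines theorem, $|g|\le1$ throughout $0\le\operatorname{Re}z\le\theta_1$.

*Bounding $\alpha$.* The function $1-\operatorname{Re}g^H$ is harmonic on this narrower strip, takes values in $[0,2]$, and is at most $\eta$ at $\theta_0$. With $P$ from (2), it follows that
$$\int\big(1-\operatorname{Re}g(iu)^H\big)P(u)\,du\le\eta.$$
From $k(u)\le\min\{L/(2\pi),\,2/(\pi Lu^2)\}$, we obtain $k(u)\le\theta_0/(u^2+\theta_0^2)$ for all real $u$. To bound $P$, use $\sin y\ge2y/\pi$ on $[0,\pi/2]$, $\cosh y-1\le1.08y^2$ on $[-\pi,\pi]$, and $1-\cos y\le y^2/2$. These give
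$$P(u)\ge\frac{\theta_0}{11(u^2+\theta_0^2)}\ge\frac{k(u)}{11}\qquad\text{for }|u|\le\theta_1.$$
The mass of $k$ outside this interval is at most $2\theta_0/\theta_1\le\eta/2$. Therefore
$$\operatorname{Re}\int g(iu)^Hk(u)\,du\ge1-12\eta.$$

*Completing the proof.* Lemma C.4 yields
$$\alpha\ge1-14\eta,\qquad e^{RH}\beta^2\le\eta^{-1}(H+1)^Ae^{-2\Delta H}\to0.$$
Apply Lemma C.3, with $\eta$ chosen small enough in terms of $\varepsilon$. ∎

## D Proofs for Section 3

**Proof of Proposition 3.1.** Throughout, complex powers of zero are defined to be zero.

*Lower bound.* Fix $W\in\mathcal W$ and an input law $p$, and let $I$ be the mutual information across $UW$. Put $\ell_x(y)=(UW)(y\mid x)/(pUW)(y)$, with value zero when the denominator vanishes. Define
$$\Phi(z)_x(b)=p(x)\,e^{-Iz/2}\sum_yW(y\mid b)\,\ell_x(y)^{z/2}.$$
Its norm on the left boundary is at most one. On the right boundary, apply Lemma B.1 with $q\to p$. Jensen's inequality and $\sum_xp(x)\ell_x(y)\le1$ bound the squared norm by $e^{-I}$. So $\Phi$ is a certificate of rate $I$. Under the joint law of input and output, $\mathbb E\log\ell=I$, and hence $g(\theta)=e^{-I\theta/2}\,\mathbb E\ell^{\theta/2}\ge1$. Lemma B.2(2) gives $\mathsf C_\theta\ge I$.

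*Upper bound.* Let $Q=pU$ be the capacity-achieving output law. It satisfies $\mathrm{KL}(U_x\|Q)\le\mathrm{Cap}(U)$ for all $x$, and so has full support. Set $\ell_x=U_x/Q$, $\sigma=2/(2-\theta)$, and $N_x=\sum_bQ(b)\ell_x(b)^\sigma$. Define
$$K(z)_x(b)=Q(b)\,\ell_x(b)^{\sigma(1-z/2)}\,N_x^{z/\theta-1}.$$
Then $K(\theta)=U$. On the left boundary, the absolute values in each row sum to one, so $\|K\|_0\le1$. On the right boundary, $\sum_b|K_x(b)|^2/Q(b)=N_x^{1/(\sigma-1)}$. Thus $\mathsf C_\theta$ is at most the largest Rényi divergence $D_\sigma(U_x\|Q)$. Let $\theta\downarrow0$.

*Zero capacity.* If $\mathrm{Cap}(UW)=0$ for all $W\in\mathcal W$, then $U$ is equivalent to the matrix whose rows all equal $pU$, for any $p$. So $\|U\|_1\le1$ and $\mathsf C=0$. The converse follows from the lower bound. ∎

**Proof of Theorem 3.1.** *Upper bound.* Let $c>\mathsf C_\theta$. Use $p=\delta_{\pi_{\bar M}}$ and $q=\nu$. By (4), $\mathsf{pdec}_\gamma\le4\epsilon+4V/\gamma$. Choosing $\epsilon^{2/\theta-1}=e^{cH}/\gamma$ makes this $8\epsilon$. Hence the supremum in the theorem is at most $8^{2/\theta-1}e^{cH}$.

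*Lower bound.* Let $0<c<\mathsf C_\theta$, take a certificate $\Phi$ of rate $c$ with $g(\theta)=1$, and set $L=1$. For $j\in\mathbb R$, put
$$G(j)=\int g(iu)^He^{-iju}k(u)\,du.$$
Clearly $|G(j)|\le1$. Shifting the contour to $\operatorname{Re}z=1$ and using $\|U\|_1\le\sqrt A$ gives $|G(j)|\le e^{1-j}A^{H/2}$. So $e^{j\theta}G(j)$ is integrable.

Shifting instead to $\operatorname{Re}z=\theta$ shows that $e^{j\theta}G(j)$ is the Fourier transform of $g(\theta+iu)^Hk(u-i\theta)$. Fourier inversion gives
$$\int e^{j\theta}G(j)\,dj=2\pi k(-i\theta)=\frac{2(\cosh\theta-1)}{\theta^2}\ge1.$$
By the two bounds on $|G|$, there is a constant $B=B(\theta,A)$ such that the complement of $[-B,BH]$ contributes at most $1/2$ in absolute value. Hence some $j\ge-B$ has $|G(j)|\ge e^{-j\theta}/(4BH)$.

The function $e^{-jz/H}\Phi(z)$ is a certificate of rate $c+2j/H$. Multiply it by a constant of modulus one so that the integral in Lemma C.4 equals $|G(j)|$. With $\eta=1/2$, that lemma gives
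$$\alpha\ge\frac{e^{-j\theta}}{16BH},\qquad\beta^2\le\bar\beta^2:=2e^2(H+1)^Ae^{-2j-cH}.$$
Since $j\ge-B$ and $c>0$, we have $\bar\beta/\alpha\to0$. At $\gamma=\alpha/(4\bar\beta^2)$, Lemma C.3 gives $\mathsf{pdec}_\gamma\ge\alpha/8$ for large $H$. The supremum in the theorem is therefore at least a constant times
$$\alpha^{2/\theta}/\bar\beta^2\ge e^{cH}/\mathrm{poly}(H).$$
Let $c\to\mathsf C_\theta$ in both bounds. ∎

## E Proofs for Examples

### E.1 Example 4.2

By Kiefer and Wolfowitz (1960), there is a $p$ for which $\Sigma=\mathbb E_p\xi\xi^\top$ is invertible and $\xi(a)^\top\Sigma^{-1}\xi(a)\le d$ for all $a$. Put $\Gamma(x,b)=\xi(x)^\top\Sigma^{-1}\xi(b)$. Then
$$|\Gamma|\le d,\qquad\sum_bp(b)\Gamma(x,b)^2=\Gamma(x,x)\le d,\qquad\sum_xp(x)\Gamma(x,x)=d.$$
The matrix $K'_x(b)=p(b)\Gamma(x,b)$ satisfies $\sum_bK'_x(b)\xi(b)=\xi(x)$, so $K'\equiv U$. Therefore $\|U\|_1^2\le d$ and $\mathsf C\le\log d$.

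Conversely, $\Gamma(x,\cdot)/d\in\mathcal F$, using the channel $W(\pm1\mid b)=(1\pm\Gamma(x,b)/d)/2$. The constant function $\Phi_x(b)=p(x)\Gamma(x,b)/d$ is thus a certificate of rate $\log d$, by Lemma B.1 with $q\to p$. Its value is one, so $\mathsf C\ge\log d$. ∎

### E.2 Examples 4.3 and 4.4

**Preliminaries.** For $v\in\mathbb C$, let $K[v]_x(b)=(1+xbv)/2$. Then $K[1]=U$ and $\|K[v]\|_1^2\le1+|v|^2$. For $\lambda>0$, let $\zeta(z)=e^{-\lambda(z-\theta)}$ and
$$E_\theta=\int|\zeta|^2d\omega_\theta-1=(1-\theta)e^{2\lambda\theta}+\theta e^{-2\lambda(1-\theta)}-1.$$
Both $\zeta$ and $\zeta^2$ integrate to one. Hence
$$\int|1-\zeta|^2d\omega_\theta=E_\theta,\qquad\int(\operatorname{Im}\zeta)^2d\omega_\theta=\frac{E_\theta}2,\qquad\lim_{\theta\downarrow0}\frac{E_\theta}\theta\le2\lambda.\tag{7}$$

**Proof for Example 4.3.** Solving $W(\cdot\mid b)=\frac{1+\rho b}2G_++\frac{1-\rho b}2G_-$ for $G_\pm$ shows that $\mathcal W$ consists exactly of the post-processings of the binary symmetric channel $(1+\rho by)/2$. Set $\lambda=\log(1/\rho)$.

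*Upper bound.* For $\rho|v|<1$, the inequality $\sqrt{s^2+t^2}\le s+t^2/(2s)$ for $s>0$ gives
$$\|K[v]\|_0=\frac{|1+\rho v|+|1-\rho v|}2\le1+\frac{\rho^2(\operatorname{Im}v)^2}{2(1-\rho^2|v|^2)}.$$
Apply Lemma A.1(2) to $K[\zeta(z)]$, and use Lemma B.2(1) and (7):
$$\theta\mathsf C_\theta\le\frac{\rho^2E_\theta}{2(1-\rho^2e^{2\lambda\theta})}+\theta e^{-2\lambda(1-\theta)}.$$
Dividing by $\theta$ and letting $\theta\downarrow0$ gives the upper bound on $\mathsf C$. If $\rho\le1/e$, take $\theta=1/(2\lambda)$ instead. Then $E_\theta\le e-1$, and each term on the right is at most $e\rho^2/2$. Theorem 2.1 gives (1).

*Lower bound.* Define $\Phi(z)_x(b)=\frac12(1+\rho^2xb\sinh\lambda z)$. This row is the expectation of $\frac12(1+\rho xy\sinh\lambda z)$ over the channel output $y$. By Lemma B.1, with $q$ uniform for the second bound,
$$(\|\Phi(iu)\|_0^*)^2\le1+\rho^2\sin^2\lambda u,\qquad(\|\Phi(1+iu)\|_1^*)^2\le1+\rho^4e^{2\lambda}=1+\rho^2.$$
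Also, $\langle\Phi(\theta),U\rangle=1+\rho^2\sinh\lambda\theta$, and $\sin^2\lambda u\le(\operatorname{Im}\zeta(iu))^2$. Both parts of Lemma A.1, together with (7), now give
$$\log(1+\rho^2\sinh\lambda\theta)\le\frac{\theta\mathsf C_\theta}2+\frac{\rho^2E_\theta}4+\frac{\theta\rho^2}2.$$
Divide by $\theta$ and let $\theta\downarrow0$ to obtain $\mathsf C\ge\rho^2(\lambda-1)$. ∎

**Proof for Example 4.4.** By maximal coupling, $\mathcal W$ consists of the post-processings of the erasure channel that transmits its input with probability $\rho$.

*Upper bound.* We have
$$\|K[v]\|_0=1-\rho+\rho\,\frac{|1+v|+|1-v|}2\le1+\rho|1-v|.$$
Take $v=1-(1-\zeta)^2$, which equals one at $\theta$ and satisfies $|v|\le3|\zeta|$ on the right boundary. Lemma A.1(2) and (7) give
$$\theta\mathsf C_\theta\le2\rho E_\theta+9\theta e^{-2\lambda(1-\theta)}.$$
Thus $\mathsf C\le4\rho\lambda+9e^{-2\lambda}$. Set $\lambda=\frac12\log(1/\rho)$.

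*Lower bound.* Let $e^{2\lambda}=(1-\rho)/\rho$ and define
$$\Phi(z)_x(b)=\tfrac12e^{-\rho\lambda z}\big(1-\rho+\rho\,xb\,e^{\lambda z}\big).$$
On the left boundary, each row lies in $\frac12\mathcal F$. On the right boundary, the squared norm is at most
$$e^{-2\rho\lambda}\big((1-\rho)^2+\rho^2e^{2\lambda}\big)=\rho^\rho(1-\rho)^{1-\rho}.$$
By convexity, $g(\theta)=e^{-\rho\lambda\theta}(1-\rho+\rho e^{\lambda\theta})\ge1$. Lemma B.2(2) gives the lower bound. The certificate for $\rho=1/2$ has rate $\log 2$ and remains valid for larger $\rho$. ∎

### E.3 Proof of Proposition 4.1

Let $Q$ be the law of $\mathbf b$, and put $\nu_{\mathbf x}(\mathbf b)=Q(\mathbf b)w(\mathbf x,\mathbf b)\ge0$. The bias condition for the model with constant reward one shows that $\nu_{\mathbf x}$ has total mass at most $1.1$.

Next, consider the MDP that passes each action through the binary symmetric channel and counts the agreements between the outputs $y_h$ and $x_h$. This uses at most $H+1$ states per layer. It pays one exactly when $\sum_hx_hy_h\ge\rho H-H^{2/3}$.

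Let $B_{\mathbf x}$ be the Hamming ball of radius $H^{2/3}/\rho$ around $\mathbf x$. By Hoeffding's inequality, the value of this MDP is $1-o(1)$ at $\mathbf x$, and is uniformly $o(1)$ outside $B_{\mathbf x}$. The bias condition therefore forces $\nu_{\mathbf x}(B_{\mathbf x})\ge0.9-o(1)$.

Each ball has $2^{o(H)}$ elements, so averaging over centers gives an $\mathbf x$ with $Q(B_{\mathbf x})\le2^{-(1-o(1))H}$. For this $\mathbf x$ and the model with constant reward one, Cauchy–Schwarz gives
$$\mathbb E\,w(\mathbf x,\mathbf b)^2\ge\frac{\nu_{\mathbf x}(B_{\mathbf x})^2}{Q(B_{\mathbf x})}\ge2^{(1-o(1))H}.\qquad∎$$
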